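# When the Normal Equations Suffice: A Short Proof of the Prediction–Control Theorem for Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A ridge model can predict a neuron well and control it poorly. Anonymous (2026) explain this through deterministic equivalents for three statistics of the fitted weight: its prediction error, its overlap with the teacher, and its squared norm. Their proof quotes random-matrix laws for one resolvent and for a product of two. We prove the theorem, in pixel space and for fixed linear feature maps, without quoting either law. Gaussian integration by parts gives the mean and covariance of the fitted weight up to two unknown scalars, and two exact identities from the normal equations determine both. The only other tool is a Poincaré inequality. Each tool is proved here in a few lines. The argument gives almost-sure convergence, with error $O(1/n)$ in expectation and $O(n^{-1/2})$ in $L^4$. It holds uniformly in the dimension and allows singular covariances.

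## 1 Introduction

An encoding model can be tested on natural images, or on images synthesized by following its own gradient. In a linear teacher–student model, Anonymous (2026), henceforth the *source paper*, reduce these tests to three random numbers $E_{gen}$, $N$ and $D$. Their main theorem gives deterministic equivalents for all three under Gaussian inputs. It is their Proposition 3, whose pixel-space case is their Proposition 1. The difficult term is the inflation of the squared norm $D$, which they obtain from a quoted two-resolvent law.

Our proof rests on one observation: *the integration by parts that locates the mean of the ridge estimator also gives its covariance, and the normal equations fix the two scalars left over.*

We contribute: **(i)** a self-contained proof of a deterministic equivalent for every quadratic statistic of the ridge estimator, with finite-sample error bounds (Sec. 3); **(ii)** the per-mode, peer-review and tuning formulas of the source paper as short consequences (Sec. 3); **(iii)** the full feature-map theorem, both almost surely and in expectation (Sec. 4). The main argument is App. A. Its consequences are derived in App. B, and the two Gaussian lemmas are proved in App. C.

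**Related work.** The limiting formulas are known, and our contribution is the proof. Most earlier derivations first obtain a resolvent law and then need a second argument for quadratic quantities. Dobriban & Wager (2018) build on Ledoit & Péché (2011), and Hastie et al. (2022) on the local law of Knowles & Yin (2017). The most compact accounts we know either differentiate a quoted equivalent (Tibshirani, 2023) or derive two-resolvent equivalents starting from the Marchenko–Pastur limit (Bach, 2024). Han & Xu (2023) use Gaussian comparison inequalities to match the estimator with a sequence model. Quantitative results are given by Cheng & Montanari (2024) and Cheng (2026), using leave-one-out interpolation, and by Stark & Dörnemann (2026). These works also treat non-Gaussian designs, which the present theorem does not require.

The closest work in method is Bellec & Zhang (2023). Up to normalization, our vector $\xi$ is their de-biasing statistic, and they compute its variance by the same second-order Stein formula (Eqs. 1.11, 1.12, 1.18 and 1.19 of the arXiv version). Their goal is confidence intervals, so the degrees of freedom and the residual norm remain data-dependent in those formulas. Our identification of the effective penalty is the classical Stein–Poincaré argument for Gaussian matrices (Pastur & Shcherbina, 2011; see also Benaych-Georges, 2022). What we add is a short way of closing the system. We sum the variance formula over a basis and then read the residual norm off an energy identity.

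## 2 Three evaluations, one kind of statistic

**Teacher and student.** Inputs are $\mathbf x\sim\mathcal N(0,\Sigma)$ in $\mathbb R^d$, with $\Sigma=\sum_k s_k\mathbf u_k\mathbf u_k^\top\succeq0$. The teacher is $\beta^\star=\sum_k b_k\mathbf u_k$, and its signal variance is $S=\beta^{\star\top}\Sigma\beta^\star$. A response is $\mathbf x^\top\beta^\star$ plus independent $\mathcal N(0,\sigma^2)$ noise. We divide the $n$ training pairs by $\sqrt n$, so that

$$X=\frac{Z\Sigma^{1/2}}{\sqrt n},\qquad \varepsilon=\frac{\sigma\eta}{\sqrt n},\qquad \mathbf y=X\beta^\star+\varepsilon ,$$

where $Z\in\mathbb R^{n\times d}$ and $\eta\in\mathbb R^n$ have independent standard Gaussian entries.

Fix $\lambda>0$. The pixel student $\hat\beta$ minimizes $\|\mathbf y-X\beta\|^2+\lambda\|\beta\|^2$. For a fixed map $F\in\mathbb R^{p\times d}$, the feature student is $\hat\beta=F^\top\hat w$, where $\hat w$ minimizes $\|\mathbf y-XF^\top w\|^2+\lambda\|w\|^2$.

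**Prediction and control.** With $\Delta=\hat\beta-\beta^\star$, the three statistics are

$$E_{gen}=\Delta^\top\Sigma\Delta,\qquad N=\beta^{\star\top}\hat\beta,\qquad D=\|\hat\beta\|^2 .$$

Prediction is measured by $E_{gen}$ and control by the slope $N/D$. All three statistics are polynomials of degree at most two in the fitted weight. We therefore study a general deterministic quadratic

$$q(\beta)=\beta^\top A\beta+c^\top\beta+c_0,\qquad A=A^\top,\qquad |q|:=\|A\|+\|c\| .$$

**Conventions.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $\|U\|_{L^k}=(\mathbb E\|U\|^k)^{1/k}$. As in the source paper, $U\asymp V$ means that $U-V\to0$ almost surely as $n\to\infty$. Each result specifies a bound $K$. The constants $C$, and those in $O(\cdot)$, depend on $K$ alone.

## 3 Pixel-space ridge: two scalars and two identities

**Spectral quantities.** The function

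$$g(u)=\lambda u+\frac1n\sum_k\frac{us_k}{1+us_k},\qquad u\ge0, \tag{1}$$

has $g(0)=0$ and $g'\ge\lambda$. Hence there is a unique $\kappa>0$ with $g(1/\kappa)=1$. Put

$$B_{i,j}=\sum_k\frac{s_k^i\,b_k^2}{(s_k+\kappa)^j},\qquad \mathrm{df}_{i,j}=\sum_k\frac{s_k^i}{(s_k+\kappa)^j},\qquad \mathrm{df}_i=\mathrm{df}_{i,i}.$$

The definition of $\kappa$ and termwise subtraction give

$$\lambda=\kappa\Big(1-\frac{\mathrm{df}_1}{n}\Big),\qquad \mathrm{df}_1-\mathrm{df}_2=\kappa\,\mathrm{df}_{1,2},\qquad B_{1,1}-B_{2,2}=\kappa B_{1,2}. \tag{2}$$

Thus $\kappa$ is the usual effective penalty, and $\mathrm{df}_2\le\mathrm{df}_1<n$. Define

$$\bar\beta=\Sigma(\Sigma+\kappa I)^{-1}\beta^\star,\qquad R=\frac{n(\kappa^2B_{1,2}+\sigma^2)}{n-\mathrm{df}_2}.$$

**Proposition 1 (Quadratic statistics of pixel ridge).** *Let $n,d\ge1$ be arbitrary, and let $\|\Sigma\|$, $S+\sigma^2$ and $1/\lambda$ be at most $K$. For a quadratic $q$, set*

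$$q_{DE}=q(\bar\beta)+\frac Rn\operatorname{Tr}\big[A\Sigma(\Sigma+\kappa I)^{-2}\big].$$

*Then*

$$\big|\mathbb E\,q(\hat\beta)-q_{DE}\big|\le\frac{C|q|}{n},\qquad \big\|q(\hat\beta)-q_{DE}\big\|_{L^4}\le\frac{C|q|}{\sqrt n}. \tag{3}$$

(Proof: App. A.)

For $E_{gen}$, $N$ and $D$, the values of $q_{DE}$ are

$$E_{gen,DE}=\kappa^2B_{1,2}+\frac{R\,\mathrm{df}_2}{n}=R-\sigma^2,\qquad \mu_N=B_{1,1},\qquad \mu_D=B_{2,2}+\frac{R\,\mathrm{df}_{1,2}}{n}. \tag{4}$$

These are the formulas in Proposition 1 of the source paper.

**Why two identities are enough.** Write the estimator in dual form:

$$Q=(XX^\top+\lambda I)^{-1},\qquad a=Q\mathbf y,\qquad \hat\beta=X^\top a,\qquad P=X^\top QX,\qquad t=\tfrac1n\operatorname{Tr}Q .$$

If $a$ were independent of $X$, then $X^\top a$ would have mean zero and covariance $\rho\Sigma/n$, where $\rho=\mathbb E\|a\|^2$. Integration by parts shows that this remains true, up to small errors, after the correction $t\Sigma\Delta$ is added. The first two moments of $\hat\beta$ are therefore known once $t$ and $\rho$ are.

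Now take the trace of $Q(XX^\top+\lambda I)=I$, and multiply $(XX^\top+\lambda I)a=\mathbf y$ by $a^\top$:

$$\lambda t+\tfrac1n\operatorname{Tr}P=1 \qquad\text{(trace identity)}, \tag{5}$$

$$D+\lambda\|a\|^2=N+\varepsilon^\top a \qquad\text{(energy identity)}. \tag{6}$$

The first gives $t\approx1/\kappa$. The second becomes a linear equation for $\rho$, with solution $\rho\approx R/\kappa^2$. The factor $n/(n-\mathrm{df}_2)$, usually the output of a two-resolvent calculation, comes from solving that equation.

**Corollary 2 (Modes, peers and tuning).** *Under the hypotheses of Proposition 1, the following hold.*

1. *The per-mode errors satisfy*
$$\sum_k\left|\mathbb E(\mathbf u_k^\top\Delta)^2-\frac{\kappa^2b_k^2+Rs_k/n}{(s_k+\kappa)^2}\right|\le\frac{C(1+\|\beta^\star\|)}{n}.$$
2. *If $\beta'$ is an independent copy of $\hat\beta$, then $\|\hat\beta^\top\beta'-B_{2,2}\|_{L^4}\le C/\sqrt n$.*
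3. *Suppose $\Sigma\beta^\star\neq0$, and regard Eq. 4 as a function of $\kappa$. Then $E_{gen,DE}$ is stationary exactly when $R=n\kappa B_{2,3}/\mathrm{df}_{2,3}$, and $\mu_D=\mu_N$ exactly when $R=n\kappa B_{1,2}/\mathrm{df}_{1,2}$. At a stationary point,*
$$\frac{\mu_D}{\mu_N}-1=\frac{\kappa\,\mathrm{df}_{1,2}}{B_{1,1}}\left(\frac{B_{2,3}}{\mathrm{df}_{2,3}}-\frac{B_{1,2}}{\mathrm{df}_{1,2}}\right).$$

(Proof: App. B.1.)

## 4 Linear feature ridge: the full theorem

Let $\Sigma_F=F\Sigma F^\top$ and $G=FF^\top$. The best feature weight and the signal variance it leaves unexplained are

$$w^\star=\Sigma_F^\dagger F\Sigma\beta^\star,\qquad S_\perp=S-w^{\star\top}\Sigma_Fw^\star .$$

In this section $\kappa$, $B^F$ and $\mathrm{df}^F$ are computed from $(\Sigma_F,w^\star)$. Put

$$\bar\beta_F=F^\top(\Sigma_F+\kappa I)^{-1}F\Sigma\beta^\star,\qquad T_F=\operatorname{Tr}\big[G(\Sigma_F+\kappa I)^{-2}\Sigma_F\big].$$

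**Proposition 3 (The prediction–control theorem).** *Let $n,d,p\ge1$ be arbitrary, and let $\|\Sigma_F\|$, $S+\sigma^2$ and $1/\lambda$ be at most $K$. Define*

$$E_{gen,DE}=\frac{n(\kappa^2B^F_{1,2}+S_\perp+\sigma^2)}{n-\mathrm{df}_2^F}-\sigma^2,\qquad N_{DE}=\beta^{\star\top}\bar\beta_F,\qquad D_{DE}=\|\bar\beta_F\|^2+\frac{E_{gen,DE}+\sigma^2}{n}\,T_F .$$

*Then the feature student satisfies*

$$\|E_{gen}-E_{gen,DE}\|_{L^4}\le\frac{C}{\sqrt n},\qquad \|N-N_{DE}\|_{L^4}\le\frac{C\|F\beta^\star\|}{\sqrt n},\qquad \|D-D_{DE}\|_{L^4}\le\frac{C\|G\|}{\sqrt n}.$$

*The expectations of the three differences obey the same bounds in absolute value, with $n$ in place of $\sqrt n$. Along any sequence of models indexed by $n$ in which $K$, $\|F\beta^\star\|$ and $\|G\|$ stay bounded,*

$$E_{gen}\asymp E_{gen,DE},\qquad N\asymp N_{DE},\qquad D\asymp D_{DE}.$$

(Proof: App. B.2.)

Taking $F=I$ gives the pixel theorem. The proportional limit is a special case, since we assume nothing about the aspect ratio or the convergence of the spectrum. The matrix $G$ need not commute with $\Sigma_F$, and $w^\star$ need not be bounded. The almost-sure statement concerns the realized statistics, with no average over the response noise.

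**On the boundedness hypotheses.** The source paper leaves its normalization implicit. A fixed positive penalty and bounded covariance, teacher, noise and test matrices are the standard hypotheses of the equivalents it quotes (see Bach, 2024), and they imply ours.

Some normalization is necessary. Multiplying $(\beta^\star,\sigma)$ by $\alpha$ multiplies all three errors by $\alpha^2$. For a second example, take $F=I$, $d=n$, $\Sigma=sI$, $\beta^\star=0$ and $\sigma>0$. As $s\to\infty$, $E_{gen}$ tends to the finite value $\sigma^2\|Z^{-1}\eta\|^2$, while $E_{gen,DE}$ diverges.

## 5 Discussion

Once the estimator is written as $X^\top a$, a single derivative calculation supplies its concentration, its mean and its covariance. The normal equations then determine the two free scalars. Signal and noise are treated together, and so are prediction and control. The proof uses no Marchenko–Pastur theorem, two-resolvent law, leave-one-out expansion or comparison inequality. It never differentiates an asymptotic equivalent and never bounds the extreme singular values of the design.

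**Limitations.** We use the Gaussian inputs and noise assumed by the source paper. Our constants deteriorate as $\lambda\to0$, so we make no claim about the ridgeless estimator. The penalty is deterministic, and Corollary 2 concerns the optimum of the deterministic risk, as in the source paper. The nonlinear diagnostic of that paper is not a theorem and is not addressed here.

## AI Use Statement

This note, including its proofs, was written by an AI system (Claude). It reports no experiments, and the proofs have not been machine-checked.

## A Quadratic statistics of pixel ridge: proof

We use the notation $Q,a,P,t,\rho$ of Sec. 3 and the two lemmas of App. C.

**Proposition 1 (restated).** *If $\|\Sigma\|$, $S+\sigma^2$ and $1/\lambda$ are at most $K$, then $|\mathbb E\,q(\hat\beta)-q_{DE}|\le C|q|/n$ and $\|q(\hat\beta)-q_{DE}\|_{L^4}\le C|q|/\sqrt n$.*

*Proof.* By scaling, assume $|q|\le1$. The singular value decomposition of $X$ gives $\|Q\|\le\lambda^{-1}$, $\|QX\|\le\lambda^{-1/2}$ and $0\preceq P\preceq I$. Hence, with $Y=1+\|\mathbf y\|$,

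$$\|a\|+\|\hat\beta\|+\|\Sigma^{1/2}\Delta\|\le CY,\qquad \|Q\|_{\mathrm F}+\|QX\|_{\mathrm F}\le C\sqrt n. \tag{7}$$

The second bound holds because both matrices have $n$ rows. Since $\|\mathbf y\|^2\sim(S+\sigma^2)\chi_n^2/n$, we have $\mathbb EY^8\le C$.

Every function of the data differentiated below is a polynomial in the entries of $X$, $\varepsilon$ and the bounded matrix $Q$, and so are its derivatives. This gives the regularity required in App. C.

**Step 1: differentiate the normal equations.** Let a dot denote the derivative along a perturbation $(\dot X,\dot\varepsilon)$. From $(XX^\top+\lambda I)a=X\beta^\star+\varepsilon$ we get

$$\dot a=Q(\dot\varepsilon-\dot X\Delta)-QX\dot X^\top a. \tag{8}$$

Differentiating $\hat\beta=X^\top a$ and $t=\frac1n\operatorname{Tr}Q$ gives

$$\dot{\hat\beta}=X^\top Q(\dot\varepsilon-\dot X\Delta)+(I-P)\dot X^\top a,\qquad \dot t=-\tfrac2n\operatorname{Tr}[X^\top Q^2\dot X].$$

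A unit perturbation of $(Z,\eta)$ has $\|\dot X\|_{\mathrm F}+\|\dot\varepsilon\|\le C/\sqrt n$ and $\|\dot X\Delta\|\le\|\Sigma^{1/2}\Delta\|/\sqrt n$. By Eq. 7, the gradients of $q(\hat\beta)$ and $t$ with respect to $(Z,\eta)$ therefore have norms at most $CY^2/\sqrt n$ and $C/n$, respectively. With $\bar t=\mathbb Et$, Lemma 5 gives

$$\|q(\hat\beta)-\mathbb E\,q(\hat\beta)\|_{L^4}\le\frac C{\sqrt n},\qquad \|t-\bar t\|_{L^4}\le\frac Cn. \tag{9}$$

It remains to compute $\mathbb E\,q(\hat\beta)$.

**Step 2: integrate by parts.** Fix $v\in\mathbb R^d$ and apply Lemma 4 to $a$, conditionally on $\varepsilon$. Taking $\dot X=e_jv^\top\Sigma/n$ and $\dot\varepsilon=0$ in Eq. 8 shows that the matrix in that lemma is

$$J_v=-\tfrac1n\big[(v^\top\Sigma\Delta)\,Q+QX\Sigma v\,a^\top\big].$$

Thus $a^\top Xv-\operatorname{Tr}J_v=v^\top\xi$, where

$$\xi:=\hat\beta+t\Sigma\Delta+\tfrac1n\Sigma X^\top Qa. \tag{10}$$

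The lemma gives

$$\mathbb E\xi=0,\qquad \mathbb E(v^\top\xi)^2=\frac\rho n\,v^\top\Sigma v+\mathbb E\operatorname{Tr}[J_v^2].$$

As $v$ runs over any orthonormal basis, Eq. 7 yields

$$\sum_v\big|\operatorname{Tr}[J_v^2]\big|\le\sum_v\|J_v\|_{\mathrm F}^2\le\frac2{n^2}\Big(\|\Sigma\Delta\|^2\|Q\|_{\mathrm F}^2+\|QX\Sigma\|_{\mathrm F}^2\|a\|^2\Big)\le\frac{CY^2}{n}.$$

Choosing an eigenbasis of a deterministic symmetric matrix $M$, we obtain

$$\mathbb E[\xi^\top M\xi]=\frac\rho n\operatorname{Tr}[M\Sigma]+O\big(\|M\|/n\big). \tag{11}$$

**Step 3: the trace identity determines $t$.** Given $X$, the vector $\xi$ is linear in $(\beta^\star,\varepsilon)$, and $\varepsilon$ is centered and independent of $X$. Since $\mathbb E\xi=0$ for every $\beta^\star$,

$$\mathbb E\big[P+t\Sigma(P-I)+\tfrac1n\Sigma X^\top Q^2X\big]=0 .$$

Multiply on the left by $(I+\bar t\Sigma)^{-1}$ and write $L=\Sigma(I+\bar t\Sigma)^{-1}$:

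$$\mathbb EP-\bar tL=-\mathbb E\big[(t-\bar t)LP\big]-\tfrac1n\mathbb E\big[LX^\top Q^2X\big].$$

The matrices $LP$ and $LX^\top Q^2X$ have rank at most $n$ and norm at most $C$. By Eq. 9, the right side has trace $O(1)$. Substituting $\mathbb E\operatorname{Tr}P=\bar t\operatorname{Tr}L+O(1)$ into the expectation of Eq. 5 gives $g(\bar t)=1+O(1/n)$. Since $g(1/\kappa)=1$ and $g'\ge\lambda$, we have $\bar t=1/\kappa+O(1/n)$. Together with Eq. 9,

$$\|t-1/\kappa\|_{L^4}\le C/n. \tag{12}$$

**Step 4: solve for the estimator.** Let $H=\kappa(\Sigma+\kappa I)^{-1}$, so that $\|H\|\le1$ and $H(\hat\beta+\Sigma\Delta/\kappa)=\hat\beta-\bar\beta$. Multiplying Eq. 10 by $H$ gives

$$\hat\beta=\bar\beta+H\xi+\Sigma^{1/2}r,\qquad r:=-H\Sigma^{1/2}\big[(t-1/\kappa)\Delta+\tfrac1nX^\top Qa\big]. \tag{13}$$

By Eqs. 7 and 12 and the Cauchy–Schwarz inequality, $\|r\|_{L^2}\le C/n$. Since $\|\hat\beta\|_{L^2}\le C$, replacing $\hat\beta$ by $\hat\beta-\Sigma^{1/2}r=\bar\beta+H\xi$ changes the expectation of $q$ by $O(1/n)$. Now use $\mathbb E\xi=0$ and Eq. 11 with $M=HAH$:

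$$\mathbb E\,q(\hat\beta)=q(\bar\beta)+\frac{\rho\kappa^2}{n}\operatorname{Tr}\big[A\Sigma(\Sigma+\kappa I)^{-2}\big]+O(1/n). \tag{14}$$

**Step 5: the energy identity determines $\rho$.** Up to errors $O(1/n)$,

$$\mathbb ED=B_{2,2}+\frac{\rho\kappa^2\mathrm{df}_{1,2}}n,\qquad \mathbb EN=B_{1,1},\qquad \mathbb E[\varepsilon^\top a]=\frac{\sigma^2}{\kappa}.$$

The first is Eq. 14 for $\|\beta\|^2$. The second follows from Eq. 13, because $|\beta^{\star\top}\Sigma^{1/2}r|\le\sqrt S\,\|r\|$. The third follows from $\mathbb E[\varepsilon^\top a]=\mathbb E[\varepsilon^\top Q\varepsilon]=\sigma^2\bar t$.

Insert these in the expectation of Eq. 6 and use Eq. 2:

$$m\rho=\frac{\kappa^2B_{1,2}+\sigma^2}{\kappa}+O(1/n),\qquad m:=\lambda+\frac{\kappa^2\mathrm{df}_{1,2}}n=\kappa\Big(1-\frac{\mathrm{df}_2}n\Big).$$

By the definition of $R$, this says $m\,(\rho-R/\kappa^2)=O(1/n)$. The coefficient of $\rho$ in Eq. 14 has absolute value at most $\kappa^2\mathrm{df}_{1,2}/n\le m$. We may therefore replace $\rho$ there by $R/\kappa^2$ at a cost of $O(1/n)$. This proves the first bound in Eq. 3, and Eq. 9 then gives the second. ∎

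*Remark (Reading the two scalars).* The training residual is $\lambda a$, so $\|a\|^2/t^2$ is the generalized cross-validation score of Golub et al. (1979). The relation $\kappa^2\rho\approx R$ is the familiar agreement between that score and the noisy prediction risk.

## B Consequences: proofs

Both results below follow by choosing the quadratic in Proposition 1 or by manipulating its formulas.

### B.1 Modes, peers and tuning

*Proof of Corollary 2.* **Modes.** Take $q(\beta)=\sum_k\pm\big(\mathbf u_k^\top(\beta-\beta^\star)\big)^2$, with each sign chosen to match the corresponding deterministic difference in the statement. Then $|q|\le1+2\|\beta^\star\|$, and the first bound in Eq. 3 is the claim.

**Peers.** Write

$$\hat\beta^\top\beta'-B_{2,2}=(\hat\beta-\bar\beta)^\top\beta'+\bar\beta^\top(\beta'-\bar\beta).$$

Apply Eq. 3 with a linear $q$ to each term, conditioning on $\beta'$ in the first. The claim follows from $\|\beta'\|_{L^4}\le C$, by Eq. 7, and $\|\bar\beta\|\le\|\Sigma\beta^\star\|/\lambda\le C$.

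**Tuning.** This is the source paper's calculation, included for completeness. Differentiate $(1-\mathrm{df}_2/n)R=\kappa^2B_{1,2}+\sigma^2$ in $\kappa$. Termwise, $(\kappa^2B_{1,2})'=2\kappa B_{2,3}$ and $\mathrm{df}_2'=-2\,\mathrm{df}_{2,3}$, so

$$\Big(1-\frac{\mathrm{df}_2}n\Big)R'=2\Big(\kappa B_{2,3}-\frac{R\,\mathrm{df}_{2,3}}n\Big).$$

By Eqs. 2 and 4,

$$\mu_D-\mu_N=\frac{R\,\mathrm{df}_{1,2}}n-\kappa B_{1,2}.$$

Setting each right side to zero gives the two conditions. Substituting the first condition into the last display and dividing by $\mu_N=B_{1,1}>0$ gives the residual control error. ∎

### B.2 Feature maps

*Proof of Proposition 3.* **Step 1: the features form a pixel model.** The vector $h=F\Sigma\beta^\star$ lies in the range of $F\Sigma^{1/2}$, which is the range of $\Sigma_F$. Hence $\Sigma_Fw^\star=h$.

For an input $\mathbf x$ with response $y$, the residual $y-w^{\star\top}F\mathbf x$ is therefore uncorrelated with $F\mathbf x$. The two are jointly Gaussian, so they are independent, and the residual has variance $S_\perp+\sigma^2$. Thus $(F\mathbf x,y)$ follows the pixel model with parameters $(\Sigma_F,w^\star,S_\perp+\sigma^2)$. Its total response variance is still $S+\sigma^2$.

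Proposition 1 applies to $\hat w$ with the same $K$, and with $\bar\beta$ and $R$ replaced by

$$\bar w=(\Sigma_F+\kappa I)^{-1}h,\qquad R_F=\frac{n(\kappa^2B_{1,2}^F+S_\perp+\sigma^2)}{n-\mathrm{df}_2^F}.$$

**Step 2: choose three quadratics.** In terms of $\hat w$,

$$E_{gen}=(\hat w-w^\star)^\top\Sigma_F(\hat w-w^\star)+S_\perp,\qquad N=(F\beta^\star)^\top\hat w,\qquad D=\hat w^\top G\hat w .$$

Their sizes $|q|$ are $\|\Sigma_F\|+2\|h\|$, $\|F\beta^\star\|$ and $\|G\|$. The first is at most $3K$, since $\|h\|^2\le\|\Sigma_F\|S$. Using $\bar w-w^\star=-\kappa(\Sigma_F+\kappa I)^{-1}w^\star$ and $F^\top\bar w=\bar\beta_F$, their equivalents $q_{DE}$ are

$$\kappa^2B_{1,2}^F+S_\perp+\frac{R_F\,\mathrm{df}_2^F}n=R_F-\sigma^2,\qquad \beta^{\star\top}\bar\beta_F,\qquad \|\bar\beta_F\|^2+\frac{R_F}nT_F .$$

Eq. 3 now gives all the stated bounds.

**Step 3: almost-sure convergence.** By Markov's inequality, each error exceeds a fixed $\tau>0$ in absolute value with probability at most a constant times $\tau^{-4}n^{-2}$. This is summable in $n$, so the Borel–Cantelli lemma completes the proof. ∎

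## C Gaussian toolkit

Both lemmas are classical. The first is the second-order Stein formula (Stein, 1981; Bellec & Zhang, 2021), also known as the Skorokhod isometry. The second is the Maurey–Pisier form of the Poincaré inequality (Pisier, 1986). Call a function *regular* if it is smooth and it and each of its derivatives grow at most polynomially.

**Lemma 4 (Integration by parts, twice).** *Let $X$ have independent $\mathcal N(0,\Sigma/n)$ rows, let $a=a(X)\in\mathbb R^n$ be regular, and fix $v\in\mathbb R^d$. Write $\partial_j$ for the derivative in the direction $e_jv^\top\Sigma/n$. Put $J_v=(\partial_ja_i)_{i,j}$ and $\delta(a)=a^\top Xv-\operatorname{Tr}J_v$. Then*

$$\mathbb E\,\delta(a)=0,\qquad \mathbb E\,\delta(a)^2=\frac{v^\top\Sigma v}{n}\,\mathbb E\|a\|^2+\mathbb E\operatorname{Tr}[J_v^2].$$

*Proof.* Write $X=Z\Sigma^{1/2}/\sqrt n$. Integration by parts in the $j$th row of $Z$ gives $\mathbb E[(Xv)_j\,\varphi]=\mathbb E[\partial_j\varphi]$ for regular $\varphi$. Apply this to $a_j\varphi$ and sum over $j$:

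$$\mathbb E[\delta(a)\,\varphi]=\sum_j\mathbb E[a_j\,\partial_j\varphi]. \tag{15}$$

Taking $\varphi=1$ gives the mean. With $\nu=v^\top\Sigma v/n$, we have $\partial_j(Xv)=\nu e_j$, and hence $\partial_j\delta(a)=\nu a_j+\delta(\partial_ja)$. Use Eq. 15 first for the pair $(a,\delta(a))$ and then for the pairs $(\partial_ja,a_j)$:

$$\mathbb E\,\delta(a)^2=\nu\,\mathbb E\|a\|^2+\sum_j\mathbb E\big[a_j\,\delta(\partial_ja)\big]=\nu\,\mathbb E\|a\|^2+\sum_{i,j}\mathbb E\big[\partial_ja_i\,\partial_ia_j\big].\qquad∎$$

**Lemma 5 (Poincaré inequality in $L^4$).** *If $W$ is a standard Gaussian vector and $f$ is a regular real function, then $\|f(W)-\mathbb Ef(W)\|_{L^4}\le3\,\|\nabla f(W)\|_{L^4}$.*

*Proof.* Let $W'$ be an independent copy of $W$. For each $\theta$, the vectors $U_\theta=W\sin\theta+W'\cos\theta$ and $V_\theta=W\cos\theta-W'\sin\theta$ are independent standard Gaussians, and

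$$f(W)-f(W')=\int_0^{\pi/2}\nabla f(U_\theta)^\top V_\theta\,d\theta .$$

Conditioning on $U_\theta$ shows that the integrand has $L^4$ norm $3^{1/4}\|\nabla f(W)\|_{L^4}$. By Jensen's and Minkowski's inequalities,

$$\|f(W)-\mathbb Ef(W)\|_{L^4}\le\|f(W)-f(W')\|_{L^4}\le\frac\pi2\,3^{1/4}\,\|\nabla f(W)\|_{L^4},$$

and $\frac\pi2\,3^{1/4}<3$. ∎
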